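# Memory Asymmetry Eliminates Cycles near Nash Equilibrium Exactly When It Exceeds a Factor of Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient learning in zero-sum games cycles around a mixed Nash equilibrium. Fujimoto, Ariu, and Abe found that it can converge when one player remembers more rounds than the other. Their theorems concern a memoryless opponent, and it has been unclear how much asymmetry is needed when both players have memory. We show that the threshold is a factor of two. Let $n_{\rm X}\ge n_{\rm Y}$ be the memory lengths. If $n_{\rm X}>2n_{\rm Y}$, then in every zero-sum game with a fully mixed equilibrium, and for all learning rates, every orbit that stays near the equilibrium converges to equilibrium play. When the equilibrium is unique, attracting equilibria and open sets of heteroclinic orbits exist arbitrarily close to it. If $n_{\rm X}<2n_{\rm Y}$, matching pennies has periodic orbits arbitrarily close to its equilibrium, for all learning rates. If $n_{\rm X}=2n_{\rm Y}$, an explicit game has such orbits for suitable rates. The cycles persist because the players tie their biases to a random key, which leaves the longer memory before the bias can be exploited.

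## Introduction

A basic question of learning in games is whether players who follow their own payoff gradients reach a Nash equilibrium. In a zero-sum game with a fully mixed equilibrium, replicator dynamics do not. They conserve a divergence from the equilibrium and keep circling it (Hofbauer 1996; Mertikopoulos, Papadimitriou, and Piliouras 2018).

Memory changes this behavior. Fujimoto, Ariu, and Abe (2023) introduced multi-memory gradient ascent (MMGA) and observed divergence when the memory lengths are equal. With unequal lengths, they observed heteroclinic orbits that end at equilibria (Fujimoto, Ariu, and Abe 2024). They proved local stability of these equilibria for two actions and $(n_{\rm X},n_{\rm Y})=(1,0)$. Their experiments also converged for more actions and for the lengths $(2,0)$ and $(2,1)$. Later, they proved global convergence in matching pennies when a reactive player faces a memoryless one, and left general games as a conjecture (Fujimoto, Ariu, and Abe 2025).

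The explanation given in these studies is that the longer-memory player learns to exploit the opponent's bias, which makes the opponent's utility concave. This suggests that one extra round of memory should be enough. However, an opponent with memory has a separate bias for each history. To exploit it, a player must see the current history, an earlier history, and the action that followed the earlier one. These can occupy $2n_{\rm Y}+1$ rounds.

We prove that this count is the exact threshold for excluding cycles near the equilibrium in all games. The results are as follows.

| Memory lengths | Dynamics near the equilibrium | Scope |
|---|---|---|
| $n_{\rm X}>2n_{\rm Y}$ | Orbits that stay nearby converge | All games with a fully mixed equilibrium, all rates |
| $n_{\rm X}=2n_{\rm Y}$ | Periodic orbits exist | An explicit game, suitable rates |
| $n_{\rm Y}\le n_{\rm X}<2n_{\rm Y}$ | Periodic orbits exist | Matching pennies, all rates |

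Above the threshold, we also prove the existence of strictly concave equilibria and heteroclinic orbits in every game with a unique, fully mixed equilibrium. Below it, matching pennies already cycles at $(n_{\rm X},n_{\rm Y})=(3,2)$, just beyond the range of the earlier experiments.

## Preliminary

### Two-Player Normal-Form Games

Players X and Y have finite action sets $\mathcal A$ and $\mathcal B$, each with at least two elements. At the outcome $z=(a,b)\in\mathcal Z:=\mathcal A\times\mathcal B$, Y pays $A_{ab}$ to X. Let $T_{\rm X}\subset\mathbb R^{\mathcal A}$ and $T_{\rm Y}\subset\mathbb R^{\mathcal B}$ be the spaces of vectors whose entries sum to zero. Let $P$ be the orthogonal projection onto $T_{\rm X}$.

### Games with Memory Asymmetry

We abbreviate $n=n_{\rm X}$ and $k=n_{\rm Y}$, with $n\ge k$. X's state is $s=(z_1,\dots,z_n)$, where $z_j=(a_j,b_j)$ is the outcome at lag $j$, that is, $j$ rounds ago. Y's state is $\sigma=(z_1,\dots,z_k)$, and we write $s\sim\sigma$. In a formula indexed by $s$, the symbol $\sigma$ means this initial part of $s$.

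A profile $\zeta=(x,y)$ consists of fully mixed actions $x_s=(x_{a|s})_a$ and $y_\sigma=(y_{b|\sigma})_b$.

### Formulation as Markov Transition Processes

The state $s$ moves to $abs^-:=((a,b),z_1,\dots,z_{n-1})$ with probability $x_{a|s}y_{b|\sigma}$. This chain has a unique stationary distribution $p_s(x,y)$, which is smooth in $(x,y)$. X's utility and marginalized strategy (Press and Dyson 2012) are

$$u=\sum_s p_s\,x_s^\top Ay_\sigma,\qquad \bar x_\sigma=\frac{\sum_{s\sim\sigma}p_sx_s}{\sum_{s\sim\sigma}p_s}.$$

Y's utility is $-u$. Let $V(s)$ be the sum, over all rounds of a play started at $s$, of X's expected payoff minus $u$.

## Algorithm

We study continuous-time MMGA with learning rates $\eta_{\rm X},\eta_{\rm Y}>0$. The original algorithm has equal rates. Define

$$Q_s(a)=\sum_b y_{b|\sigma}\{A_{ab}+V(abs^-)\},\qquad Q'_s(b)=\sum_a x_{a|s}\{A_{ab}+V(abs^-)\}.$$

By Fujimoto, Ariu, and Abe (2023, Thms. 1–3), MMGA is the system

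$$\begin{aligned}\dot x_{a|s}&=\eta_{\rm X}\,x_{a|s}\,p_s\{Q_s(a)-x_s\cdot Q_s\},\\ \dot y_{b|\sigma}&=-\eta_{\rm Y}\,y_{b|\sigma}\sum_{s\sim\sigma}p_s\{Q'_s(b)-y_\sigma\cdot Q'_s\}.\end{aligned}\tag{1}$$

Equivalently, $\dot x=\operatorname{grad}_xu$ and $\dot y=-\operatorname{grad}_yu$ in the metrics $\eta_{\rm X}^{-1}\sum dx_{a|s}^2/x_{a|s}$ and $\eta_{\rm Y}^{-1}\sum dy_{b|\sigma}^2/y_{b|\sigma}$.

## Theoretical Results

We first determine what X's stationary state reveals about Y. We use this to analyze equilibria and learning above the threshold, and then construct cycles at and below it. Each theorem is followed by a sketch. Complete proofs are in the Technical Appendix.

### Assumptions

**Assumption 1** (Fully mixed equilibrium). *The matrix game has a fully mixed Nash equilibrium $(x^{\rm o},y^{\rm o})$.*

This is assumed throughout. Subtracting the value from $A$, we have $Ay^{\rm o}=0$ and $A^\top x^{\rm o}=0$. The *original equilibrium* $\zeta^{\rm o}$ is the profile that plays $(x^{\rm o},y^{\rm o})$ in every state. Put $\mu(a,b)=x^{\rm o}_ay^{\rm o}_b$, and extend $\mu$ to strings as a product.

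**Definition 1** (Equilibrium play). *Let*

$$g(\zeta)=\sum_\sigma\left(|Ay_\sigma|^2+|A^\top\bar x_\sigma|^2\right),\qquad \mathcal R=\{\zeta:g(\zeta)=0\}.$$

Thus $\zeta\in\mathcal R$ means that $(\bar x_\sigma,y_\sigma)$ is a Nash equilibrium of the matrix game for every $\sigma$. On $\mathcal R$ we have $V=0$, so $\mathcal R$ consists of fixed points. We call an orbit *heteroclinic* if it converges to two different fixed points as $t\to\pm\infty$.

Write $\xi_s=x_s-x^{\rm o}$ and $\delta_\sigma=y_\sigma-y^{\rm o}$. The expected payoff in state $s$ is $\xi_s^\top A\delta_\sigma$, so $V=O(|\xi||\delta|)$. Hence the linearization of (1) at $\zeta^{\rm o}$ is $\dot\xi=B^*\delta$, $\dot\delta=-B\xi$, where

$$(B^*\delta)_s=\eta_{\rm X}\mu(s)D_{\rm X}A\delta_\sigma,\qquad (B\xi)_\sigma=\eta_{\rm Y}D_{\rm Y}A^\top\sum_{s\sim\sigma}\mu(s)\xi_s .$$

Here $D_{\rm X}=\operatorname{diag}x^{\rm o}$ and $D_{\rm Y}=\operatorname{diag}y^{\rm o}$. The maps $B$ and $B^*$ are adjoint in the above metrics at $\zeta^{\rm o}$.

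### Analysis of Nash Equilibrium

Define the linear response $\ell^{\xi,\delta}$ of the stationary state by

$$p_s=\mu(s)\{1+\ell^{\xi,\delta}(s)\}+O(|\xi|^2+|\delta|^2).$$

Let $\mathcal K$ be the space of families $\kappa=(\kappa_s)$ in $T_{\rm X}$ whose mean over the oldest outcome vanishes: $\sum_{z_n}\mu(z_n)\kappa_s=0$ for all $z_1,\dots,z_{n-1}$.

**Theorem 1** (Decoding from the stationary state). *If $n\ge2k+1$, there is $d\in\mathcal K$ such that*

$$\sum_{s\sim\sigma}\mu(s)\,\ell^{\xi,\delta}(s)\,d_s=PA\delta_\sigma\tag{2}$$

*for every $\sigma$, every $\delta$, and every $\xi\in\operatorname{ran}B^*$.*

*Proof Sketch.* Once $\sigma$ is fixed, at least $k+1$ outcomes remain free. Expand $\ell$ in a product basis. Every term of Y's bias has a shifted copy ending at the oldest outcome. A triangularity argument shows that X's own bias cannot cancel these copies. ∎

Thus X's older memory determines Y's bias to first order, separately at each state of Y. Playing in the direction $d$ exploits every small bias at once.

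**Theorem 2** (Strictly concave equilibria). *Let $n\ge2k+1$, and suppose that the matrix game has a unique equilibrium. For all small $\varepsilon>0$, the profile $(x^{\rm o}+\varepsilon d,y^{\rm o})$ belongs to $\mathcal R$. At this profile X plays a best response, and Y's utility has a local maximum with negative definite Hessian.*

*Proof Sketch.* By (2), the leading term of $u$ is $\varepsilon\sum_\sigma|PA\delta_\sigma|^2$. ∎

### Analysis of Learning Dynamics

X does not know the direction $d$. The next theorem shows that learning nevertheless moves X along it. Uniqueness of the equilibrium is not needed.

**Theorem 3** (Convergence above the threshold). *Let $n\ge2k+1$. For all learning rates, there are a compact neighborhood $U$ of $\zeta^{\rm o}$ and a smooth function $\Phi$ such that*

$$\dot\Phi\ge g\quad\text{on }U.\tag{3}$$

*Every orbit that stays in $U$ for $t\ge0$ converges to a single point of $\mathcal R$. The same holds in backward time. Every orbit contained in $U$ is therefore a fixed point or a heteroclinic orbit.*

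*Proof Sketch.* By (2), the derivative of $\eta_{\rm X}^{-1}\sum_sd_s\cdot\log x_s$ has leading term $\sum_\sigma|PA\delta_\sigma|^2$ in the oscillating directions. Two correction terms give (3). The speed along $\mathcal R$ is $O(g)$, which is then integrable. ∎

We next find orbits that do stay in $U$. When the equilibrium is unique, the frequencies of the linearization are, up to a common factor, the numbers $\mu(\sigma)\lambda_i$. Here $\lambda_i$ are the nonzero singular values of $D_{\rm X}^{1/2}AD_{\rm Y}^{1/2}$. Call a list of frequencies *nonresonant* if its entries are distinct and none is a sum of two entries, repetition allowed.

**Theorem 4** (Attraction and heteroclinic orbits). *Let $n\ge2k+1$, and suppose that the matrix game has a unique equilibrium. For all learning rates, the following hold.*

*(a) Every orbit starting sufficiently near an equilibrium of Theorem 2 converges exponentially to a point of $\mathcal R$.*

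*(b) If the frequencies are nonresonant, then $\zeta^{\rm o}$ is Lyapunov stable. Every nonconstant orbit starting sufficiently near it is heteroclinic between points of $\mathcal R$.*

*(c) Whatever the frequencies, every neighborhood of $\zeta^{\rm o}$ contains a nonempty open invariant set in which every nonconstant orbit is heteroclinic between points of $\mathcal R$.*

*Proof Sketch.* The Hessian of Y's utility acts as friction, which gives (a). Where this Hessian vanishes, an energy is conserved up to an error controlled by (3), which gives (b). For (c), we move along $\mathcal R$ so that the Hessian stays zero while the frequencies become nonresonant. ∎

Part (b) covers every two-action game with a unique mixed equilibrium when $k=0$ and $n\ge1$. It also covers generic games with a fully mixed equilibrium when $k\le1$, because each resonance is then a nontrivial polynomial relation among the $x^{\rm o}_a$, $y^{\rm o}_b$, and $\lambda_i$.

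### Cycles at and below the Threshold

**Theorem 5** (Cycles in matching pennies). *Let $1\le k\le n\le2k-1$. For all learning rates, MMGA in matching pennies has nonconstant periodic orbits in every neighborhood of $\zeta^{\rm o}$.*

*Proof Sketch.* The players are biased only after a mismatch followed by $k-1$ matches. The direction of the bias is set by a key, namely X's action at the mismatch. Whenever the pattern recurs, the previous key has left X's memory. These strategies therefore form an invariant family. A conserved quantity and a sign symmetry yield periodic orbits in it. ∎

At $n=2k$, X can just see the previous key. We can still conceal the bias if it leaves the probabilities of key outcomes unchanged.

**Theorem 6** (Cycles at the threshold). *There is a $12\times12$ game satisfying Assumption 1 with the following property. If $1\le k\le n\le2k$ and $\eta_{\rm X}=144^{\,n-k}\eta_{\rm Y}$, then MMGA has an invariant disc through $\zeta^{\rm o}$ on which every other orbit is nonconstant and periodic.*

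*Proof Sketch.* Rounds in which both players pass generate sixteen keys. Each key selects two matching-pennies oscillations whose payoffs cancel. Averaged over the keys, the outcome distribution is exactly uniform. ∎

**Corollary 1** (Sharp threshold). *For $n_{\rm X}\ge n_{\rm Y}\ge0$, the following are equivalent.*

1. *$n_{\rm X}>2n_{\rm Y}$.*
2. *For every game satisfying Assumption 1 and all learning rates, every forward orbit confined to a sufficiently small neighborhood of $\zeta^{\rm o}$ converges.*
3. *For every such game and all learning rates, some neighborhood of $\zeta^{\rm o}$ contains no nonconstant periodic orbit.*

*Proof.* Theorem 3 shows that 1 implies 2, and 2 implies 3. If 1 fails, then 3 fails by Theorem 6, or by memoryless matching pennies when $n=k=0$. ∎

## Discussion

Convergence in zero-sum games is usually obtained by changing the update rule, for example through optimism (Daskalakis and Panageas 2019) or mutation (Abe, Sakamoto, and Iwasaki 2022). Fujimoto, Ariu, and Abe (2024) proposed changing the strategy spaces. Corollary 1 determines the cost of this approach. To exclude cycles near the equilibrium in all games, one memory must be more than twice as long as the other.

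Several ideas used here have precedents. Fujimoto, Ariu, and Abe (2025) found monotone functions that are linear in $\log x$ for a reactive player facing a memoryless one. Our $\Phi$ builds on that idea, and the conserved quantity in Theorem 5 is a version of their conditional-sum divergence. Heteroclinic orbits near a line of equilibria with one oscillating mode were analyzed by Fiedler, Liebscher, and Alexander (2000). Theorem 1 is related in spirit to identifying mixtures of Markov chains from short trails (Gupta, Kumar, and Vassilvitskii 2016). Theorem 5 uses jointly controlled lotteries (Aumann and Maschler 1995) and a symmetric form of the argument for Lyapunov's center theorem. Concealment from an observer with bounded recall was studied by Peretz (2013) and Bavly and Neyman (2014). Here the concealment must also be preserved by the learning dynamics.

Three limitations remain. First, the convergence results are local, and in resonant cases we do not prove that every orbit starting near $\zeta^{\rm o}$ stays in $U$. Second, we do not claim that the cycles attract open sets. Third, Theorem 6 uses a particular ratio of rates and a game with several equilibria. If one insists on equal rates or a unique equilibrium, Theorems 3 and 5 settle every pair of memory lengths except $n_{\rm X}=2n_{\rm Y}>0$.

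# Technical Appendix

## A. Proofs

### Proof of Theorem 1

Write

$$\frac{\mu(z)}{\sum_{z'}\mu(z')^2}=1+\nu(z)=(1+\nu_{\rm X}(a))(1+\nu_{\rm Y}(b)),$$

where $\nu,\nu_{\rm X},\nu_{\rm Y}$ have $\mu$-mean zero. Then $\nu_{\rm X}=0$ exactly when $x^{\rm o}$ is uniform, and likewise for Y. Call the game *exceptional* if $\nu_{\rm Y}=0$ and $\nu_{\rm X}\ne0$. The constant $\rho$ in the following lemma is needed only for Theorem 4.

**Lemma A.** *Let $n\ge2k+1$, $\xi=B^*\gamma$, and $\rho\in\mathbb R$. Suppose that, for one $\sigma$, the function $\ell^{\xi,\delta}(s)+\rho\mu(s)$ on $\{s\sim\sigma\}$ does not depend on $z_n$.*

*(i) If the game is not exceptional, then $\xi=0$. If also $\rho=0$, then $\delta=0$.*

*(ii) If the game is exceptional, then $\delta=0$. Moreover, $A\gamma_\tau=h(\tau)\nu_{\rm X}$ for all $\tau\in\mathcal Z^k$, where the scalar $h(\tau)$ depends only on X's actions in $\tau$.*

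*Proof.* For a new outcome $z_0$ following $z_1,\dots,z_n$, write

$$\frac{\xi_{z_1\dots z_n}(a_0)}{x^{\rm o}_{a_0}}=F(z_0,\dots,z_k)\prod_{i=k+1}^n(1+\nu_i),\qquad \frac{\delta_{z_1\dots z_k}(b_0)}{y^{\rm o}_{b_0}}=G(z_0,\dots,z_k),$$

where $\nu_i=\nu(z_i)$. By the formula for $B^*$, $F$ is a positive constant times $\mu(z_1,\dots,z_k)(A\gamma_{z_1\dots z_k})_{a_0}$. Both $F$ and $G$ have mean zero in $z_0$. Put $W=F+G$. A subscript $j$ on these functions means evaluation at $(z_j,\dots,z_{j+k})$.

Stationarity over $n$ rounds gives

$$p_s=\sum_{z_{n+1},\dots,z_{2n}}p_{z_{n+1}\dots z_{2n}}\prod_{j=1}^nx_{a_j|z_{j+1}\dots z_{j+n}}\;y_{b_j|z_{j+1}\dots z_{j+k}}.\tag{A1}$$

Differentiate at $\zeta^{\rm o}$. The derivatives of the probabilities $p_{z_{n+1}\dots z_{2n}}$ sum to zero, so

$$\ell^{\xi,\delta}=\sum_{j=1}^{n-k-1}\Big\{F_j\prod_{i=j+k+1}^n(1+\nu_i)+G_j\Big\}+\sum_{j=n-k}^n\mathbb E_\mu[W_j\mid z_1,\dots,z_n].$$

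Choose an orthonormal basis of $L^2(\mathcal Z,\mu)$ that contains $1$, and also a multiple of $\nu$ if $\nu\ne0$. A *monomial* is a product of basis elements, one for each lag. Let $W^\sharp$ be obtained by shifting each monomial of $W$ until its oldest nonconstant factor is at lag $n$. Every monomial of $W$ has a nonconstant factor at lag $0$, so distinct monomials remain distinct.

Subtracting the mean over $z_n$ turns the hypothesis into

$$W^\sharp+\nu_n\Big\{\sum_{j=1}^{n-k-1}F_j\prod_{i=j+k+1}^{n-1}(1+\nu_i)+\rho'\prod_{i=1}^{n-1}(1+\nu_i)\Big\}=0,\tag{A2}$$

where $\rho'$ is a positive multiple of $\rho$. Since $n-k-1\ge k$, we may fix $z_1,\dots,z_{n-k-1}$ to extend $\sigma$. Then (A2) is an identity in all the variables $z_{n-k},\dots,z_n$ of $W^\sharp$.

Call a basis element *foreign* if it is outside $\operatorname{span}(1,\nu)$. The *depth* of a nonconstant factor is its distance from the oldest nonconstant factor of its monomial. Suppose that $W$ contains a foreign factor, and let $i$ be the least depth of such a factor. Then $W^\sharp$ contains a monomial with a foreign factor at lag $n-i$.

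The function $F$ is obtained from $W$ by averaging over $b_0$. Hence every foreign factor of $F$ at a positive lag has depth at least $i$. In each $F_j$ of (A2), the newest variable has been fixed and the oldest is at lag at most $n-1$. Its remaining foreign factors therefore lie at lags at most $n-1-i$. Nothing in (A2) cancels the monomial of $W^\sharp$ found above, a contradiction.

Thus $W$ has no foreign factors. It follows that $W=\nu(z_0)\tilde h(z_1,\dots,z_k)$, where $\tilde h$ has no foreign factors. Now $W$ is additive in $(a_0,b_0)$, while $\nu=\nu_{\rm X}+\nu_{\rm Y}+\nu_{\rm X}\nu_{\rm Y}$. Therefore

$$F=\nu_{\rm X}\tilde h,\qquad G=\nu_{\rm Y}\tilde h,\qquad \nu_{\rm X}\nu_{\rm Y}\tilde h=0.$$

If the game is not exceptional, this gives $F=0$. If also $\rho=0$, then (A2) gives $W^\sharp=0$, so $G=0$. If the game is exceptional, then $G=0$, and both $\tilde h$ and $\mu$ depend only on X's actions. This gives (ii). ∎

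Fix $\sigma$. Consider the linear map that sends $(\xi,\delta)$, with $\xi\in\operatorname{ran}B^*$, to the function $\ell^{\xi,\delta}-\mathbb E_{z_n}\ell^{\xi,\delta}$ on $\{s\sim\sigma\}$. By Lemma A with $\rho=0$, its kernel lies in $\{\delta=0\}$. Hence $PA\delta_\sigma$ is a linear function of the image. Represent each coordinate of this function as a $\mu$-weighted inner product with a function of mean zero in $z_n$. Applying $P$ to the resulting vectors gives $d_s$. ∎

### Proof of Theorem 2

For small $\kappa\in\mathcal K$,

$$\sum_{z_n}\mu(s)\,(x^{\rm o}_a+\kappa_s(a))\,y^{\rm o}_b=\mu(abs^-).$$

Consequently,

$$p_s(x^{\rm o}+\kappa,y^{\rm o})=\mu(s),\qquad (x^{\rm o}+\kappa,y^{\rm o})\in\mathcal R.\tag{A3}$$

Every strategy of X earns zero against $y^{\rm o}$, so X plays a best response. At $(x^{\rm o}+\varepsilon d,y^{\rm o}+\delta)$, (A3) gives $p_s=\mu(s)(1+\ell^{0,\delta}(s))+O(\varepsilon|\delta|+|\delta|^2)$. By (2),

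$$u=\varepsilon\sum_sp_s\,d_s\cdot A\delta_\sigma=\varepsilon\sum_\sigma|PA\delta_\sigma|^2+O(\varepsilon^2|\delta|^2+\varepsilon|\delta|^3).$$

Since $x^{\rm o}\cdot A\delta_\sigma=0$, the equality $PA\delta_\sigma=0$ implies $A\delta_\sigma=0$. Uniqueness of the equilibrium then implies $\delta_\sigma=0$. The Hessian of $u$ in $y$ is therefore positive definite for small $\varepsilon>0$. ∎

### Proof of Theorem 3

**Coordinates.** The map $\zeta\mapsto(Ay_\sigma,A^\top\bar x_\sigma)_\sigma$ takes values in $(AT_{\rm Y}\times A^\top T_{\rm X})^{\mathcal Z^k}$. Its derivative at $\zeta^{\rm o}$ is onto this space. Thus $\mathcal R$ is a manifold near $\zeta^{\rm o}$, and $g$ is comparable to the squared distance from it.

Parametrize $\mathcal R$ by $\chi(w)$, with $\chi(0)=\zeta^{\rm o}$. Let $J(w)$ be the Jacobian of (1) at $\chi(w)$. The operator $J(0)$ is skew-adjoint, and its kernel is the tangent space of $\mathcal R$. It is invertible on its range

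$$E=\operatorname{ran}B^*\oplus\operatorname{ran}B.$$

For small $w$, $J(w)$ annihilates the tangent space of $\mathcal R$ and is injective on $E$. Hence its range is $J(w)E$. Use the chart

$$\zeta=\chi(w)+J(w)(J(0)|_E)^{-1}\psi,\qquad\psi\in E.$$

At $(w,0)$, the $\psi$-directions span the range of the Jacobian. The dynamics therefore take the form

$$\dot w=O(|\psi|^2),\qquad\dot\psi=L(w)\psi+O(|\psi|^2),\tag{A4}$$

with $L(0)=J(0)|_E$ invertible. Also, $g$ is comparable to $|\psi|^2$.

**A monotone function.** Let $M=\eta_{\rm X}^{-1}\sum_sd_s\cdot\log x_s$. Since $d_s\in T_{\rm X}$, (1) gives $\dot M=\sum_sp_s\,d_s\cdot Q_s$. The vector $Q_s$ does not depend on $z_n$, and $d\in\mathcal K$. Hence

$$\dot M=\sum_s(p_s-\mu(s))\,d_s\cdot Q_s.$$

This function vanishes on $\mathcal R$, where $Q_s=0$, and its derivative vanishes at $\zeta^{\rm o}$. Up to second-order terms, $Q_s=A\delta_\sigma$. At $w=0$ the chart is $\zeta=\zeta^{\rm o}+\psi$. Writing $\psi=(\xi,\delta)\in E$ and using (2), we obtain

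$$\dot M=m(w)\psi+\sum_\sigma|PA\delta_\sigma|^2+O\big((|w|+|\psi|)|\psi|^2\big),$$

where $m(w)$ is a linear functional with $m(0)=0$. Define

$$\Phi=M-m(w)L(w)^{-1}\psi-\varepsilon\langle\delta,B\xi\rangle.$$

By (A4),

$$\dot\Phi=\sum_\sigma|PA\delta_\sigma|^2-\varepsilon\|B^*\delta\|^2+\varepsilon\|B\xi\|^2+O\big((|w|+|\psi|)|\psi|^2\big).$$

The first sum vanishes only on $\ker B^*$, so it is positive definite on $\operatorname{ran}B$. Similarly, $\|B\xi\|^2$ is positive definite on $\operatorname{ran}B^*$. Choose $\varepsilon$ small, then choose $U$ small, and multiply $\Phi$ by a constant. This gives (3).

**Convergence.** Along a forward orbit in $U$, (3) makes $|\psi|^2$ integrable. Its derivative is bounded, so $\psi\to0$. By (A4), $\dot w$ is integrable, so $w$ converges. The same argument applies in backward time. On a nonconstant orbit $\Phi$ strictly increases, so the two limits differ. ∎

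### Proof of Theorem 4

Uniqueness makes $A$ injective on $T_{\rm Y}$, so $B^*$ is injective. Expand

$$u(x,y^{\rm o}+\delta)=f_\delta(x)+\tfrac12H(x)[\delta,\delta]+O(|\delta|^3),\qquad f_\delta(x)=\sum_sp_s(x,y^{\rm o})\,\xi_s^\top A\delta_\sigma.$$

Near $\zeta^{\rm o}$, we have $\mathcal R=\mathcal N\times\{y^{\rm o}\}$, where $\mathcal N=\{x:f_\delta(x)=0\text{ for all }\delta\}$. Put $K(x)[\delta,\delta]=\|\operatorname{grad}_xf_\delta\|^2$. This form is positive definite near $x^{\rm o}$.

In coordinates for $\delta$ that are orthonormal at $y^{\rm o}$, the linearization transverse to $\mathcal R$ is

$$\ddot\delta+H\dot\delta+K\delta=0.\tag{A5}$$

When $H=0$, its frequencies are the square roots of the eigenvalues of $K$.

**Part (a).** An exponent $\lambda$ of (A5) satisfies $\lambda^2|v|^2+\lambda\,v^*Hv+v^*Kv=0$ for some $v\ne0$. All three coefficients are positive, so $\operatorname{Re}\lambda<0$. A quadratic Lyapunov function for $L$ now shows that $\psi$ in (A4) decays exponentially while the orbit is near the given equilibrium. The total displacement of $w$ is $O(|\psi(0)|^2)$. Thus nearby orbits remain nearby and converge exponentially.

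**Lemma B.** *Let $\hat\zeta\in\mathcal R$ be sufficiently near $\zeta^{\rm o}$, with $H=0$ and nonresonant frequencies. Then $\hat\zeta$ is Lyapunov stable in both time directions.*

*Proof.* Choose coordinates $w$ on $\mathcal N$ that are centered and orthonormal at the given point. Complete them by tubular coordinates $\xi$ along an orthonormal normal frame. Put $\psi=(\xi,\delta)$ and $R=|w|+|\psi|$. Then

$$u=\delta^\top B(w)\xi+\tfrac12H(w)[\delta,\delta]+O(|\psi|^3),$$

where the square matrix $B(w)$ satisfies $B(w)B(w)^\top=K$. After rotating the frames, $B(0)=\operatorname{diag}(\omega_i)$.

On $\xi=0$, X's metric is block diagonal with the identity as its normal block. The gradient form of (1) therefore gives

$$\begin{aligned}\dot\xi&=B(w)^\top\delta+O(|\psi|^2),\\ \dot\delta&=-B(w)\xi-H(w)\delta+O(|\psi|^2),\\ \dot w&=\tfrac12\nabla H(0)[\delta,\delta]+\beta(\xi,\delta)+O(R|\psi|^2),\end{aligned}$$

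with $\beta$ bilinear. Differentiate $N=|\xi|^2+|\delta|^2+2|w|^2$. The terms in $B(w)$ cancel. Since $H(w)=w\cdot\nabla H(0)+O(|w|^2)$, the leading terms in $H$ also cancel. This leaves

$$\dot N=C_3(\psi)+4w\cdot\beta(\xi,\delta)+O(R^2|\psi|^2),\tag{A6}$$

where $C_3$ is a cubic form.

Under the linearized flow, $w$ is constant and $(\xi_i,\delta_i)$ rotates at frequency $\omega_i$. The form $C_3$ contains only the frequencies $\pm\omega_i\pm\omega_j\pm\omega_l$. The product $\xi_i\delta_j$ contains only $\pm\omega_i\pm\omega_j$ if $i\ne j$, and only $\pm2\omega_i$ if $i=j$. None of these is zero.

The first two terms of (A6) are therefore the derivative, along the linearized flow, of a cubic form $N_3(w,\psi)$ that is at least quadratic in $\psi$. Set $\tilde N=N-N_3$. Then $\tilde N$ is comparable to $R^2$, and along (1),

$$\frac{d\tilde N}{dt}=O(R^2|\psi|^2).$$

On any orbit segment in $\{R\le r\}$, (3) and the smoothness of $\Phi$ give $\int|\psi|^2dt=O(r)$. Hence $\tilde N$ changes by $O(r^3)$, however long the segment is. For small $r$, an orbit starting with $R$ below a small fixed multiple of $r$ cannot reach $R=r$ in either time direction. ∎

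**Part (b).** Since $u(x^{\rm o},\cdot)=0$, we have $H(x^{\rm o})=0$. Apply Lemma B and Theorem 3.

**Part (c).** It suffices to find points satisfying Lemma B arbitrarily near $\zeta^{\rm o}$. The orbits through a small ball around such a point form the required open invariant set.

*Derivatives of $H$ and $K$.* By (A3), we can search within $x^{\rm o}+\mathcal K$. For $\kappa\in\mathcal K$, the derivatives at $x^{\rm o}$ are

$$\begin{aligned}dH(\kappa)[\delta,\delta]&=2\sum_s\mu(s)\,\ell^{0,\delta}(s)\,\kappa_s\cdot A\delta_\sigma,\\ dK(\kappa)[\delta,\delta]&=\sum_s\mu(s)\,\kappa_s\cdot\big\{2\ell^{B^*\delta,0}(s)A\delta_\sigma+\eta_{\rm X}\mu(s)(A\delta_\sigma)^2\big\},\end{aligned}\tag{A7}$$

where the square is entrywise. The first formula is the computation in Theorem 2. For the second, write

$$K[\delta,\delta]=\eta_{\rm X}\sum_s\operatorname{Var}_{a\sim x_s}(\partial f_\delta/\partial x_{a|s}).$$

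Differentiating the distributions $x_s$ gives the last term of (A7). Differentiating the arguments gives $2D^2f_\delta[\kappa,B^*\delta]$. This equals the remaining term, because $\ell^{\kappa,0}=0$ by (A3).

*The image of $(dH,dK)$.* Let the symmetric tensors $S=\sum_i\alpha_i\delta^i\otimes\delta^i$ and $S'=\sum_i\alpha'_i\gamma^i\otimes\gamma^i$ satisfy

$$\langle dH(\kappa),S\rangle+\langle dK(\kappa),S'\rangle=0\quad\text{for all }\kappa\in\mathcal K.$$

Fix $\sigma$ and $v\in T_{\rm X}$. Test this identity on all $\kappa$ that are supported on $\{s\sim\sigma\}$ and take values in $\mathbb Rv$. By (A7), the hypothesis of Lemma A holds with

$$\delta=2\sum_i\alpha_i(v\cdot A\delta^i_\sigma)\delta^i,\quad\gamma=2\sum_i\alpha'_i(v\cdot A\gamma^i_\sigma)\gamma^i,\quad\rho=\eta_{\rm X}\sum_i\alpha'_i\,v\cdot(A\gamma^i_\sigma)^2.$$

As $\sigma$ and $v$ vary, the functionals $\delta\mapsto v\cdot A\delta_\sigma$ span the dual of Y's tangent space.

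If the game is not exceptional, Lemma A(i) first gives $S'=0$. Then $\rho=0$, and the lemma gives $S=0$. In this case put $\mathcal V=\{0\}$. If the game is exceptional, let $\mathcal V$ be the space of all $\gamma$ of the form in Lemma A(ii). The lemma gives $S=0$ and $S'\in\mathcal V\otimes\mathcal V$.

In both cases $dH$ is onto. Moreover, the image of $(dH,dK)$ contains $(0,K_1)$ for every symmetric form $K_1$ that vanishes on $\mathcal V\times\mathcal V$. By the implicit function theorem, each such $K_1$ is realized by a curve in $x^{\rm o}+\mathcal K$ along which

$$H=0,\qquad K=K(x^{\rm o})+\varepsilon K_1+O(\varepsilon^2).$$

*Removing the resonances.* Fix an orthonormal eigenbasis of $D_{\rm Y}A^\top D_{\rm X}A$ on $T_{\rm Y}$, with respect to Y's metric. Placing a copy at each $\sigma$ gives an orthonormal eigenbasis of $K(x^{\rm o})$. Take $K_1=\operatorname{diag}(\theta_i)$ in this basis. The frequencies become $\omega_i+\varepsilon\theta_i/(2\omega_i)+O(\varepsilon^2)$.

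Each resonance present at $\varepsilon=0$ is thus removed provided that a certain linear form in $\theta$ is nonzero. This form has at most three nonzero coefficients, and both signs occur among them. We ensure that $K_1$ vanishes on $\mathcal V\times\mathcal V$ as follows.

- If the game is not exceptional, no constraint is needed.
- If it is exceptional and $k=0$, then $\mathcal V$ is spanned by one vector $v$. Impose $\sum_iv_i^2\theta_i=0$. The coefficients of this constraint have only one sign.
- If it is exceptional and $k\ge1$, group the basis vectors that differ only in Y's actions in $\sigma$. Elements of $\mathcal V$ have equal coordinates within each group. Impose that $\theta$ sums to zero in each group. Every group has at least two members, so a combination of these constraints with both signs has at least four nonzero coefficients.

In each case, no resonance form is a linear combination of the constraints. Some admissible $\theta$ therefore makes all of these finitely many forms nonzero. The frequencies are then nonresonant for all small $\varepsilon\ne0$. ∎

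### Proof of Theorem 5

Let the actions be $\pm1$, with payoff $c=ab$, and write $c_j=a_jb_j$. Call a state, or a round played from it, *active* if

$$c_1=\dots=c_{k-1}=1,\qquad c_k=-1.$$

The *key* of an active state is $a_k$. Two active rounds are at least $k$ apart. Otherwise, the mismatch required by the later round would lie among the matches required by the earlier one.

Consider the following family of profiles. At inactive states, both players randomize uniformly. At an active state, the mean actions of X and Y are $a_k\varphi_r$ and $a_k\beta$. Here $r=(c_{k+1},\dots,c_n)$, and all $\varphi_r$ and $\beta$ lie in $(-1,1)$.

**Continuation values.** The expected next payoff is $\varphi_r\beta$ at active states and zero elsewhere. Thus $(c_1,\dots,c_n)$ is itself a Markov chain, whose transitions depend only on the products $\varphi_r\beta$. In particular, $V(s)$ depends only on the payoffs in $s$. Hence

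$$A_{ab}+V(abs^-)=(1+\lambda_s)\,ab+\text{a term independent of }(a,b),$$

where $\lambda_s$ also depends only on the payoffs in $s$. At inactive states the opponent is uniform, so both velocities in (1) vanish.

**Stationary probabilities.** Let $s$ be active, and apply (A1). An active round inside $s$ has a lag $j$ with $k\le j\le n\le2k-1$. There is therefore at most one. Its key has lag $j+k\ge2k>n$, so the key belongs to the preceding block $s'=(z_{n+1},\dots,z_{2n})$.

Each inactive round contributes $1/4$ to (A1). An active round with key $e$ contributes $(1+e\varphi_{r'}a_j)(1+e\beta b_j)/4$, where $r'$ is determined by the payoffs. Now reverse all actions in $s'$. This preserves all payoffs and reverses $e$. It also preserves $p_{s'}$, because the profile is symmetric under reversing all actions.

Averaging the two paired terms replaces the active factor by $(1+\varphi_{r'}\beta c_j)/4$. Thus, for active $s$, the probability $p_s$ depends only on the payoffs in $s$.

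**Reduced dynamics.** It follows that $q_r=p_s(1+\lambda_s)$ is the same for all active states with a given $r$. For each active $\sigma$, there are $2^{n-k}$ such states $s\sim\sigma$. The family is therefore invariant, and (1) reduces to

$$\dot\varphi_r=\eta_{\rm X}q_r(1-\varphi_r^2)\beta,\qquad\dot\beta=-\eta_{\rm Y}2^{n-k}(1-\beta^2)\sum_rq_r\varphi_r.\tag{A8}$$

Each $q_r$ is a smooth function of the products $(\varphi_{r'}\beta)_{r'}$, and equals $4^{-n}$ when they vanish. Hence the vector field (A8) is odd. Direct differentiation shows that it conserves

$$I=-\frac{2^{n-k}}{\eta_{\rm X}}\sum_r\log(1-\varphi_r^2)-\frac1{\eta_{\rm Y}}\log(1-\beta^2).$$

**Periodic orbits.** Substitute $(\varphi,\beta)=\varepsilon v$, keeping the names $\varphi,\beta$ for the components of $v$. The vector field and $I_\varepsilon(v)=\varepsilon^{-2}I(\varepsilon v)$ extend smoothly to $\varepsilon=0$. Let $\bar\varphi$ be the average of the $\varphi_r$, and put $\theta=(\varphi_r-\bar\varphi)_r$. At $\varepsilon=0$,

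$$\dot{\bar\varphi}=\eta_{\rm X}4^{-n}\beta,\qquad\dot\beta=-\eta_{\rm Y}4^{-k}\bar\varphi,\qquad\dot\theta=0.$$

Near $\theta=0$, the section $\{\beta=0,\ I_\varepsilon=1,\ \bar\varphi>0\}$ is parametrized by $\theta$. Follow the flow to its next crossing of $\beta=0$, which is transverse, and then apply $v\mapsto-v$. Since $I_\varepsilon$ is even and conserved, this defines a smooth local map $\Pi_\varepsilon$ of the section.

We have $\Pi_0(\theta)=-\theta$. By the implicit function theorem, $\Pi_\varepsilon$ has a fixed point for all small $\varepsilon$. If $n=k$, the section is a single point and this is immediate.

The corresponding orbit satisfies $v(T)=-v(0)\ne0$ for some $T>0$. Oddness gives $v(2T)=v(0)$. In the original variables, this is a nonconstant periodic orbit within $O(\varepsilon)$ of $\zeta^{\rm o}$. ∎

### Proof of Theorem 6

**The game.** Each player has four *passes* and eight *plays*. X's plays are the vectors $a\in\{\pm1\}^4$ with $a^1a^2a^3a^4=1$. Y's plays are the vectors $b\in\{\pm1\}^4$ with $b^1b^2b^3b^4=-1$. The payoff is $a\cdot b$ if both play, and zero otherwise.

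Under the uniform distribution on either player's plays, any three coordinates are independent fair signs. Thus the uniform profile is a fully mixed equilibrium.

**The family of profiles.** For $(\alpha,\beta)\in(-1,1)^2$, define $(\alpha_h,\beta_h)$ for $h\in\mathbb Z_4$ by

$$(\alpha_0,\beta_0)=(\alpha,\beta),\qquad(\alpha_{h+1},\beta_{h+1})=(\beta_h,-\alpha_h).$$

Then $\alpha_h\beta_h=(-1)^h\alpha\beta$. Call the sixteen outcomes in which both players pass *keys*. Label them by $(i,j,h,h')$, where $(i,j)$ is $(1,2)$ or $(3,4)$, and $h-h'$ is odd.

A state is *active* if $z_k$ is a key and none of $z_1,\dots,z_{k-1}$ is. As before, active rounds are at least $k$ apart. At inactive states, both players are uniform. At an active state with key $(i,j,h,h')$, each pass has probability $1/12$, and the plays have probabilities

$$x(a)=\frac{(1+\alpha_ha^i)(1+\alpha_{h'}a^j)}{12},\qquad y(b)=\frac{(1+\beta_hb^i)(1+\beta_{h'}b^j)}{12}.\tag{A9}$$

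The expected payoff at this state is $\frac49(\alpha_h\beta_h+\alpha_{h'}\beta_{h'})=0$. It is also zero at inactive states. Hence $V=0$.

**Averaging over keys.** Let $\Lambda=144\,x(a)y(b)$ be the likelihood ratio of an outcome at an active state. We claim that, for every fixed outcome, its average over the sixteen keys is one.

If both players pass, then $\Lambda=1$ for every key. If exactly one passes, the claim follows by adding $2$ to $h$ and to $h'$ independently. If both play, put $c^i=a^ib^i$. For fixed $(i,j)$, the average over $(h,h')$ is

$$\tfrac12\big\{(1+\alpha\beta c^i)(1-\alpha\beta c^j)+(1-\alpha\beta c^i)(1+\alpha\beta c^j)\big\}=1-\alpha^2\beta^2c^ic^j.$$

The parity constraints give $c^1c^2=-c^3c^4$, which proves the claim.

**Stationary probabilities.** We show that $p_s=144^{-n}$ for every active $s$. Start play at round $0$ from a state containing no keys, and let $N\ge n$. The probability that the state at round $N$ equals $s$ is

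$$\mathbb E\Big[\mathbf 1\{s_N=s\}\prod_{\text{active }l<N}\Lambda_l\Big],$$

where the expectation is over independent uniform outcomes.

Condition on which rounds produce keys, and on all outcomes except the labels of the keys before round $N-n$. This determines the indicator and the active rounds. The unspecified labels are independent and uniform.

Suppose that the indicator is one. An active round whose outcome is a key contributes $\Lambda_l=1$, and round $N-k$ has such an outcome. Every other active round $l<N$ satisfies $l\le N-k-1$. Its key was produced at round

$$l-k\le N-2k-1<N-n,$$

so its label is unspecified. Distinct active rounds use keys from distinct rounds. By the claim, the product has conditional mean one. The probability is therefore $144^{-n}$, and letting $N\to\infty$ gives $p_s=144^{-n}$.

**Invariance.** Put $\omega=\frac23\eta_{\rm X}144^{-n}=\frac23\eta_{\rm Y}144^{-k}$. By (1), inactive states and the probabilities of passes have zero velocity. At an active state, the plays satisfy

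$$\frac d{dt}\log x(a)=\omega(\beta_ha^i+\beta_{h'}a^j),\qquad\frac d{dt}\log y(b)=-\omega(\alpha_hb^i+\alpha_{h'}b^j).\tag{A10}$$

Let $(\alpha,\beta)$ solve

$$\dot\alpha=\omega(1-\alpha^2)\beta,\qquad\dot\beta=-\omega(1-\beta^2)\alpha.\tag{A11}$$

Then every $(\alpha_h,\beta_h)$ solves (A11), and

$$\frac d{dt}\log(1+\alpha_ha^i)=\omega\beta_h(a^i-\alpha_h),\qquad\frac d{dt}\log(1+\beta_hb^i)=-\omega\alpha_h(b^i-\beta_h).$$

Add the corresponding identities for $(j,h')$ and use $\alpha_h\beta_h+\alpha_{h'}\beta_{h'}=0$. This shows that (A9) satisfies (A10).

The family is therefore an invariant disc with dynamics (A11). Its orbits other than the origin are the closed level curves of $(1-\alpha^2)(1-\beta^2)$, and all of them are periodic. ∎
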